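# Limits of rescaled Gaussian process priors for estimating the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Gaussian regression on a regular grid with an $\alpha$-Hölder regression function, $\alpha\le 1/2$. We ask how fast the posterior of the error standard deviation can be made to contract by deterministically rescaling a centered stationary Gaussian prior. If the process is mean-square differentiable and its spectral measure is not carried by a set of finite Lebesgue measure, then every rate $\rho_n$ valid on the Hölder space satisfies $\sum_n\rho_n^{1+1/(2\alpha)}=\infty$. For $\alpha<1/2$ this rules out efficient inference, and the test is sharp for monotone slowly varying corrections to the critical power. Band-limited processes can then do polynomially better. The sinc process attains $n^{-1/2}\vee n^{-2\alpha/(1+\alpha)}$, which is optimal among centered Gaussian priors with bounded variance. In that class a Bernstein–von Mises theorem is attainable exactly when $\alpha>1/3$.

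## 1. Introduction

A Gaussian process prior for a regression function is usually accompanied by a prior for the unknown noise level. Consider the model
$$Y_i=w_0(i/n)+\sigma_0e_i,\qquad i=1,\dots,n,$$
with independent standard normal $e_i$. Van der Vaart and Van Zanten [9] model $w_0$ by a rescaled process $t\mapsto W_{t/c_n}$. In their main case $W$ is centered and stationary, and its spectral measure $\mu$ satisfies
$$\mu\text{ has a positive Lebesgue density},\qquad \int e^{\delta|\lambda|}\,d\mu(\lambda)<\infty\ \text{ for some }\delta>0. \tag{1.1}$$
They show that for $w_0\in C^\alpha[0,1]$ and suitable $c_n$ the posteriors of both $w$ and $\sigma$ contract at the rate $(n/\log^2n)^{-\alpha/(1+2\alpha)}$. For $w$ only the logarithm can be improved. In this paper we determine how far the statement about $\sigma$ can be improved, by any choice of the process and the scaling.

Later work on rescaling, such as [10] and [4], is mainly concerned with the function. The closest result on $\sigma$ is the Bernstein–von Mises theorem of De Jonge and Van Zanten [3]. Its conditions ask, roughly, that $w_0$ be recovered faster than $n^{-1/4}$, which corresponds to $\alpha>1/2$. We therefore take $0<\alpha\le1/2$ throughout. There is much room in this range, since the difference estimator of Rice [8] has error $n^{-1/2}\vee n^{-2\alpha}$ (see [11] for minimax theory). It is known that Gaussian priors can bias a marginal posterior [1], also that of a variance [5], and that a fitted noise variance absorbs unmodelled signal (e.g. [2], [6]). Our question is whether rescaling can remove this bias.

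Call $\rho_n$ a *noise rate* if the posterior of $\sigma$ contracts at rate $\rho_n$ for every fixed $w_0\in C^\alpha[0,1]$. Our main result is that under (1.1), whatever the scaling constants, a noise rate must satisfy
$$\sum_n\rho_n^{\,p}=\infty,\qquad p=1+\frac1{2\alpha}. \tag{1.2}$$
In fact we only need that $\mu$ has a second moment and is not carried by a set of finite Lebesgue measure. No regularity of $\mu$, $c_n$ or $\rho_n$ is assumed.

The test is sharp. For $\alpha<1/2$ and $L$ nondecreasing and slowly varying, the rate $(nL(n))^{-2\alpha/(1+2\alpha)}$ is attained by some process satisfying (1.1) if and only if $\sum1/(nL(n))=\infty$. Thus $L(n)=\log n\log\log n$ is possible and $L(n)=\log n(\log\log n)^2$ is not. The squared exponential process achieves exactly $L(n)=\log n$.

The exponent changes once the spectral density is allowed to vanish. The process with covariance $\sin(s-t)/(s-t)$ can be rescaled to give the noise rate
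$$n^{-1/2}\vee n^{-2\alpha/(1+\alpha)},$$
and no sequence of centered Gaussian priors with bounded variance does better. So rescaling a stationary process can give efficient inference on $\sigma$ precisely when $\alpha>1/3$, while under (1.1) it cannot for any $\alpha<1/2$. Adding an arbitrarily small independent squared exponential component to the sinc process destroys the gain in the exponent.

The mechanism is as follows. Eigenvalues of the prior covariance matrix that are comparable to the noise variance bias the posterior of $\sigma$ downwards, so there must be few of them. On the other hand, many large eigenvalues are needed to absorb $w_0$. We show that the set of frequencies used by the posterior can then grow only by a proportion of order $n\rho_n^p$ when $n$ doubles. If (1.2) fails, this set stays of bounded measure, and yet it must eventually carry all of $\mu$.

Our results concern the regular design and deterministic scalings, which may depend on $\alpha$. Random rescaling is not covered. A noise rate faster than $n^{-2\alpha/(1+2\alpha)}$ also has a price: it forces a suboptimal rate for $w$ (Proposition 3.6).

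Section 2 contains the estimates on covariance matrices. The results on posterior distributions are stated precisely and proved in Section 3.

We write $\|w\|_\alpha$ for the sum of the uniform norm and the $\alpha$-Hölder constant of $w$, and identify $w$ with the vector $(w(i/n))_{i\le n}$ in matrix expressions. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set, and $\preceq$ is the order of Hermitian matrices. Constants in $\lesssim$ and $\asymp$ may depend on fixed objects such as $\alpha$ and $\mu$, but never on $n$ or the scaling constants.

## 2. Prior covariance matrices

### 2.1. General Gaussian processes

Let $K$ be the covariance matrix of the prior at the design points, with eigenvalues $\kappa_1\ge\dots\ge\kappa_n\ge0$. With $\chi(x)=x/(1+x)^2$, put
$$Q=\#\{j:\kappa_j\ge1\},\qquad V=\sum_j\chi(\kappa_j),\qquad N=\sum_j(1+\kappa_j)^{-2},$$
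$$B(w)=|(I+K)^{-1}w|^2,\qquad \bar B=\sup_{\|w\|_\alpha\le1}B(w),\qquad R=\frac{V+\bar B}{N}.$$
We shall see in Lemma 3.1 that $N^{-1/2}+R$ is the exact noise rate. Clearly $N\le n$ and $V\le nR$. Separating the eigenvalues at $1$ gives
$$n-N\le Q+3V,\qquad Q\le\sum_j(\kappa_j\wedge1)\le Q+4V. \tag{2.1}$$

**Lemma 2.1.** *For every $K$ we have $R\gtrsim(Q+1)^{-2\alpha}$ and $Q^2\le4V\operatorname{tr}K$.*

*Proof.* For an integer $1\le J\le n$ let $m=\lfloor n/J\rfloor$. For $j\le J$ let $\phi_j(t)$ be the $\alpha$th power of the distance from $t$ to the complement of the interval with endpoints $((j-1)m+\frac12)/n$ and $(jm+\frac12)/n$. Then $\|\sum\pm\phi_j\|_\alpha\le3$ for all signs. The vectors $\phi_j$ are orthogonal, with a common squared length $\gtrsim nJ^{-1-2\alpha}$. Averaging over the signs and applying Ky Fan's minimum principle, we get
$$9\bar B\ge\sum_{j\le J}\phi_j^T(I+K)^{-2}\phi_j\gtrsim nJ^{-1-2\alpha}\sum_{j\le J}(1+\kappa_j)^{-2}.$$
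If $2Q+1\le n$, take $J=2Q+1$, so that the last sum is at least $J/8$. Otherwise take $J=n\le2Q$, so that it equals $N$. In both cases $\bar B\gtrsim N(Q+1)^{-2\alpha}$.

The second assertion follows from $4V\ge\sum_{j\le Q}1/\kappa_j$ and the Cauchy–Schwarz inequality. □

### 2.2. Smooth stationary processes

Let $W$ be centered and stationary with spectral measure $\mu$. For the process $W_{t/c}$ put $T=1/c$ and $\Delta=T/n$. Then
$$K=\int u_\lambda u_\lambda^*\,d\mu(\lambda),\qquad u_\lambda=(e^{ij\Delta\lambda})_{j=1}^n,$$
and $\operatorname{tr}K=n\mu(\mathbb R)$. We first restrict the range of useful scalings.

**Lemma 2.2.** *Suppose $\mu$ has a finite second moment and a nonzero absolutely continuous part. If $R$ is smaller than a suitable constant, then $n^{-3/2}\lesssim\Delta\lesssim\sqrt R$.*

*Proof.* There are $\eta>0$ and a set $A$ of positive measure, contained in an interval of length one, such that $d\mu\ge\eta1_A\,d\lambda$. The matrix $K_A=\eta\int_Au_\lambda u_\lambda^*\,d\lambda\preceq K$ has trace $n\eta|A|$. Covering $A$ by periods of length $2\pi/\Delta$ shows that $\|K_A\|\le\eta(1+2\pi/\Delta)$. By (2.1) and Lemma 2.1,
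$$n(\Delta\wedge1)\lesssim\frac{\operatorname{tr}K_A}{1\vee\|K_A\|}\le\sum_j(\kappa_j\wedge1)\le Q+4V\lesssim n\sqrt R.$$
This gives the upper bound.

On vectors whose coordinates sum to zero, the quadratic form of $K$ agrees with that of the covariance matrix of $(W_{j\Delta}-W_0)_{j\le n}$. The latter has trace at most $nT^2\int\lambda^2d\mu$, so $Q\le1+nT^2\int\lambda^2d\mu$. Since $Q\ge2$ by Lemma 2.1, the lower bound follows. □

The next lemma localizes $V$ and $Q$ in frequency. Define
$$\Gamma=\Big\{\frac{\pi l}{2T}:l\in\mathbb Z,\ -2n<l\le2n\Big\},\qquad I_\gamma=\Big[\gamma-\frac1T,\gamma+\frac1T\Big],$$
$$m(\gamma)=n\int\frac{d\mu(\lambda)}{(1+T|\lambda-\gamma|)^5},\qquad \tau=\mu(\lambda:|\lambda|>1/\Delta).$$

**Lemma 2.3.** *Let $n\ge2$, $\Gamma_0\subset\Gamma$ and $U=\bigcup_{\gamma\in\Gamma_0}I_\gamma$. Then, with universal constants,*
$$n\mu(U^c)\lesssim V+n\tau+\sum_{\gamma\in\Gamma\setminus\Gamma_0}m(\gamma)^2, \tag{2.2}$$
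$$Q\lesssim T|U|+n\tau+\sum_{\gamma\in\Gamma\setminus\Gamma_0}m(\gamma). \tag{2.3}$$

*Proof.* Let $\nu$ be the restriction of $\mu$ to $[-1/\Delta,1/\Delta]$ and $K'=\int u_\lambda u_\lambda^*\,d\nu$. Its eigenvalues satisfy $\kappa_j'\le\kappa_j$ and $\sum(\kappa_j-\kappa_j')=n\tau$. As $\chi(x)$ and $x\wedge1$ are 1-Lipschitz,
$$\operatorname{tr}\chi(K')\le V+n\tau,\qquad Q\le\sum_j(\kappa'_j\wedge1)+n\tau. \tag{2.4}$$
For a fixed smooth function $h$ with compact support, Poisson summation gives
$$\Big|\sum_{j\in\mathbb Z}h(j/n)e^{ij\omega}\Big|\lesssim n(1+n|\omega|)^{-5},\qquad|\omega|\le\pi+1. \tag{2.5}$$
This applies to $\omega=\Delta(\lambda-\gamma)$ for $\gamma\in\Gamma$ and $|\lambda|\le1/\Delta$.

Take $0\le h\le1$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Set $v_\gamma=n^{-1/2}(h(j/n)e^{ij\Delta\gamma})_{j=1}^n$. By orthogonality of characters, $\sum_\gamma v_\gamma v_\gamma^*\preceq4I$. By (2.5),
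$$|K'v_\gamma|\le\sqrt n\int|u_\lambda^*v_\gamma|\,d\nu(\lambda)\lesssim m(\gamma).$$
For $\lambda\in I_\gamma$ all phases $j\Delta(\lambda-\gamma)$ lie in $[-1,1]$, so $|u_\lambda^*v_\gamma|^2\gtrsim n$. Since $x\le\chi(x)+2x^2$ for $x\ge0$, we obtain
$$n\nu(I_\gamma)\lesssim v_\gamma^*K'v_\gamma\lesssim v_\gamma^*\chi(K')v_\gamma+m(\gamma)^2.$$
The intervals $I_\gamma$ cover $[-1/\Delta,1/\Delta]$. Summing over $\gamma\notin\Gamma_0$ and using (2.4) gives (2.2).

Next take $h$ supported in $(-1,2)$ and equal to one on $[0,1]$. Then $K'$ is a principal submatrix of
$$\tilde K=\Big(h(j/n)h(l/n)\int e^{i(j-l)\Delta\lambda}\,d\nu(\lambda)\Big)_{-n<j,l\le3n}.$$
The vectors $f_\gamma=(4n)^{-1/2}(e^{ij\Delta\gamma})_{-n<j\le 3n}$ form an orthonormal basis, and $f_\gamma^*\tilde Kf_\gamma\lesssim m(\gamma)$ by (2.5). By interlacing and the concavity of $x\wedge1$,
$$\sum_j(\kappa_j'\wedge1)\le\sum_{\gamma\in\Gamma}(f_\gamma^*\tilde Kf_\gamma\wedge1)\lesssim\#\Gamma_0+\sum_{\gamma\in\Gamma\setminus\Gamma_0}m(\gamma).$$
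As $\#\Gamma_0\le T|U|$, this and (2.4) prove (2.3). □

We now combine these estimates across sample sizes. The difficulty is that the resolution $1/T$ may change arbitrarily with $n$. We handle it by keeping track of both the measure and the number of components of the set of frequencies in use.

**Theorem 2.4.** *Suppose $\mu$ has a finite second moment and is not carried by a set of finite Lebesgue measure. For arbitrary $c_n>0$, let $R_n$ be the value of $R$ for $W_{t/c_n}$ at sample size $n$. Then $\sum_nR_n^p=\infty$.*

*Proof.* Suppose the sum is finite.

*Regularization.* Let $n_k$ minimize $R_n$ over $2^k\le n<2^{k+1}$. Then $a_k=2^kR_{n_k}^p$ is positive and summable. Put
$$\delta_k=\sum_ja_j2^{-|k-j|/3},\qquad r_k=(2^{-k}\delta_k)^{1/p}.$$
Then $\sum\delta_k<\infty$ and $R_{n_k}\le r_k\to0$. Since $p\ge2$ and $\delta_j\le2^{|k-j|/3}\delta_k$,
$$r_j\le2^{2(k-j)/3}r_k,\qquad j\le k. \tag{2.6}$$
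From now on a subscript $k$ refers to sample size $n_k$. The measure $\mu$ is not singular, so Lemma 2.2 applies. Also $\tau\le\Delta^2\int\lambda^2d\mu$. Together with Lemma 2.1, this gives, for all $k$ from some $k_0$ on,
$$V_k+n_k\tau_k\lesssim2^kr_k,\qquad Q_k\gtrsim r_k^{1-p}=\frac{2^kr_k}{\delta_k}. \tag{2.7}$$

*Construction.* Fix $\eta>0$, to be chosen below. We define increasing sets $E_k$, each a finite union of compact intervals, starting from $E_{k_0}=\emptyset$. For $k>k_0$ let
$$F_k=\bigcup_{k_0\le j<k}\big\{\lambda:\operatorname{dist}(\lambda,E_j)\le2^{(k-j)/4}/T_k\big\}.$$
Call $\gamma\in\Gamma_k\setminus F_k$ *new* if $m_k(\gamma)>\eta$. Let $E_k$ be the closed $1/T_k$-neighbourhood of the union of $F_k$ and the new points. We shall apply Lemma 2.3 with $\Gamma_0$ consisting of $\Gamma_k\cap F_k$ and the new points, so that $U\subset E_k$.

*The sets exhaust $\mu$.* We show by induction that $\mu(E_k^c)\le Ar_k$ for a suitable constant $A$. Assume this for the indices below $k$. The sum
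$$\sum_{\gamma\in\Gamma_k\setminus F_k}(1+T_k|\lambda-\gamma|)^{-5}$$
is uniformly bounded, and for $\lambda\in E_j$ with $j<k$ it is $\lesssim2^{-(k-j)}$. Integrate it over the sets $E_j\setminus E_{j-1}$, $k_0<j<k$, and over $E_{k-1}^c$. With (2.6) this yields
$$s_k:=\sum_{\gamma\in\Gamma_k\setminus F_k}m_k(\gamma)\lesssim2^k\sum_{j=k_0}^{k-1}2^{-(k-j)}\mu(E_j^c)\lesssim A2^kr_k. \tag{2.8}$$
The sum of squares in (2.2) is at most $\eta s_k$. Hence $\mu(E_k^c)\le C_1(1+\eta A)r_k$, where $C_1$ does not depend on $k$, $\eta$ or $A$. The choices
$$\eta=\frac1{2C_1},\qquad A=2C_1\vee\frac{\mu(\mathbb R)}{r_{k_0}}$$
start and close the induction. These constants are now fixed.

*The sets have bounded measure.* By (2.8) there are at most $s_k/\eta\lesssim2^kr_k$ new points at step $k$. Every component of $E_k$ contains a new point or a component of $E_{k-1}$. By (2.6), the number $J_k$ of components therefore satisfies
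$$J_k\lesssim\sum_{j\le k}2^jr_j\lesssim2^kr_k.$$
Passing to the $d$-neighbourhood of $E_j$ adds at most $2dJ_j$ to its measure. Using (2.6) again, and $1/4<1/3$, we find
$$|E_k|-|E_{k-1}|\lesssim\frac1{T_k}\Big(2^kr_k+\sum_{j<k}2^{(k-j)/4}J_j\Big)\lesssim\frac{2^kr_k}{T_k}. \tag{2.9}$$
On the other hand, (2.3), (2.7) and (2.8) give
$$\frac{2^kr_k}{\delta_k}\lesssim Q_k\lesssim T_k|E_k|+2^kr_k.$$
Since $\delta_k\to0$, the right side of (2.9) is $\lesssim\delta_k|E_k|$ for large $k$. Thus $(1-C\delta_k)|E_k|\le|E_{k-1}|$ for a constant $C$, and the summability of $\delta_k$ shows that $|E_k|$ is bounded.

The set $\bigcup E_k$ therefore has finite Lebesgue measure and carries $\mu$, a contradiction. □

### 2.3. Monotone spectral densities

For a bounded even function $g$ on $[-\pi,\pi]$, let $\mathcal T(g)$ be the $n\times n$ matrix with entries $(2\pi)^{-1}\int e^{i(j-l)\omega}g(\omega)\,d\omega$. We use the following result of Karnik, Romberg and Davenport [7]. For $0<\Omega<\pi$ and $0<\epsilon<1/2$, the number of eigenvalues of $\mathcal T(1_{[-\Omega,\Omega]})$ in $(\epsilon,1-\epsilon)$ is at most a universal constant times $\log(4n)\log(1/\epsilon)$.

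**Lemma 2.5.** *Let $g\ge0$ be even and nonincreasing on $[0,\pi]$, with $0<G=g(0)\le n^2$. Suppose $K-\mathcal T(g)$ is nonnegative definite with trace at most $1/n$. Then, for large $n$,*
$$V+\log^2n\asymp n\int_0^\pi\chi(g)\,d\omega+\log^2n,\qquad Q\le\frac n{2\pi}|\{g>1/2\}|+O(\log^2n).$$
*If also $1/n\le\Delta\le\Omega\le1$ and $G-g(\omega)\lesssim G|\omega|/\Delta$, then*
$$\frac{\bar B}n\lesssim\frac1n+\frac1{G^2}+(n\Omega)^{-2\alpha}+\frac{(n\Delta)^{-2\alpha}}{1+g(\Omega)}.$$

*Proof.* Put $g_j=g(\pi j/n)$ and $P_j=\mathcal T(1_{[-\pi j/n,\pi j/n]})$. The matrix $P_j$ has trace $j$ and eigenvalues in $[0,1]$. By the cited result with $\epsilon=n^{-3}$, there is an integer $d=O(\log^2n)$ such that at least $j-d$ of these exceed $1/2$ and fewer than $j+d$ exceed $n^{-3}$. Since
$$g_jP_j\preceq K\preceq(g_j+1/n)I+GP_j,$$
it follows that
$$g_{j+d}/2\le\kappa_j\le g_{j-d}+2/n,\qquad d<j\le n-d. \tag{2.10}$$
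This gives the bound on $Q$.

We have $\chi(x)\asymp x\wedge x^{-1}$. By (2.10), $\chi(\kappa_j)\lesssim\chi(g_{j+d})$ if $g_{j+d}\ge1$, and $\chi(\kappa_j)\lesssim\chi(g_{j-d})+1/n$ if $g_{j-d}<1$. By monotonicity only $O(d)$ indices remain, so $V\lesssim\sum\chi(g_j)+d$. In the same way $\chi(g_j)\lesssim\chi(\kappa_{j+d})$ if $\kappa_{j+d}\ge1$, and $\chi(g_j)\lesssim\chi(\kappa_{j-d})$ if $\kappa_{j-d}<1$, apart from $O(d)$ indices near the ends. Hence $\sum\chi(g_j)\lesssim V+d$. Finally $\sum\chi(g_j)=(n/\pi)\int_0^\pi\chi(g)\,d\omega+O(1)$, because $\chi\circ g$ has variation at most $1/2$ on $[0,\pi]$.

For the last assertion we may assume $K=\mathcal T(g)$, as this changes $(I+K)^{-1}$ by at most $1/n$ in norm. Let $\|w\|_\alpha\le1$ and $\hat w(\omega)=\sum_{j=1}^nw(j/n)e^{ij\omega}$. Maximizing under the integral sign gives the classical inequality
$$w^T(I+K)^{-1}w=\sup_x\big(2x^Tw-x^T\mathcal T(1+g)x\big)\le\frac1{2\pi}\int\frac{|\hat w|^2}{1+g}\,d\omega.$$
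The function
$$\psi(x)=\frac{(G-x)^2}{(1+G)^2(1+x)}$$
differs from $1/(1+x)$ by an affine function. Therefore $w^T\psi(K)w\le(2\pi)^{-1}\int\psi(g)|\hat w|^2d\omega$ as well. Since $(1+x)^{-2}\le2G^{-2}+2\psi(x)$,
$$B(w)\lesssim\frac n{G^2}+\int\psi(g)|\hat w|^2\,d\omega,\qquad\text{where}\quad\psi(g(\omega))\lesssim\frac{1\wedge(\omega/\Delta)^2}{1+g(\Omega)}+\big(1\wedge(\omega/\Omega)^2\big).$$

It remains to show that $\int(1\wedge(\omega/s)^2)|\hat w|^2d\omega\lesssim n(ns)^{-2\alpha}$ for $1/n\le s\le1$. By Parseval's identity and $2\alpha\le1$, for $1\le l\le n$,
$$\frac1{2\pi}\int|1-e^{il\omega}|^2|\hat w|^2\,d\omega\le n(l/n)^{2\alpha}+2l\le3n(l/n)^{2\alpha}.$$
Average this over $l\le M=\lfloor1/s\rfloor$, and use that $M^{-1}\sum_{l\le M}|1-e^{il\omega}|^2\gtrsim1\wedge(M\omega)^2$ on $[-\pi,\pi]$. □

**Corollary 2.6.** *Let $\mu$ have an exponential moment and a bounded density $f$ that is nonincreasing on $[0,\infty)$, with $f(0)-f(\lambda)\lesssim|\lambda|$. Suppose $n^{-3/2}\lesssim\Delta\lesssim n^{-\eta}$ for some $\eta>0$, and put*
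$$S(\Delta)=\int_0^\infty\Big(\frac{f(\lambda)}\Delta\wedge\frac\Delta{f(\lambda)}\Big)\,d\lambda.$$
*Then $N/n\to1$, and*
$$V+\log^2n\asymp TS(\Delta)+\log^2n,\qquad Q\lesssim T|\{f>\Delta/(4\pi)\}|+\log^2n.$$
*If $T\ge1$ and $1\le r\le1/\Delta$, then*
$$\frac{\bar B}n\lesssim\frac1n+\Delta^2+(Tr)^{-2\alpha}+\frac{T^{-2\alpha}}{1+f(r)/\Delta}.$$

*Proof.* Apply Lemma 2.5 with $g(\omega)=(2\pi/\Delta)f(\omega/\Delta)$ and $\Omega=r\Delta$. The remainder $K-\mathcal T(g)$ has trace $n\mu(|\lambda|>\pi/\Delta)$, which decreases faster than any power of $n$. The same quantity bounds the contribution of $\lambda>\pi/\Delta$ to $TS(\Delta)$. As $f$ decays exponentially, $Q+V\lesssim T\log n+\log^2n=o(n)$, so $N/n\to1$ by (2.1). □

### 2.4. Integrated Brownian motion

The second family of priors in [9] is
$$X^{c,a}_t=U_{t/c}+a^{-1/2}\sum_{i=0}^kZ_i\frac{t^i}{i!},\qquad c,a>0, \tag{2.11}$$
where $U$ is a $k$-fold integrated Brownian motion and the $Z_i$ are independent standard normal variables, independent of $U$.

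**Lemma 2.7.** *Define $J$ by $J^{2k+2}=nc^{-(2k+1)}$. For the process (2.11), $\kappa_j\asymp(J/j)^{2k+2}$ for $k+3\le j\le n-k-1$.*

*Proof.* Let $D$ be the $(n-k-1)\times n$ matrix of differences of order $k+1$. It annihilates the polynomial part. The matrix $DKD^T$ equals $(nc)^{-(2k+1)}$ times a Gram matrix of integer translates of the cardinal B-spline of degree $k$. These translates form a Riesz sequence. The compression of $K$ to the row space of $D$ is therefore unitarily equivalent to a matrix between two constant multiples of $(nc)^{-(2k+1)}(DD^T)^{-1}$.

Now $DD^T$ is a principal submatrix of the $n\times n$ circulant with eigenvalues $(2\sin(\pi j/n))^{2k+2}$. By interlacing, its $j$th smallest eigenvalue is of order $(j/n)^{2k+2}$ for $j\ge2$. A second interlacing, between $K$ and its compression, completes the proof. □

## 3. Posterior contraction rates for the noise level

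The prior $\Pi_n$ makes $w$ and $\sigma$ independent. The prior on $w$ is a centered Gaussian process that may depend on $n$. The prior on $\sigma$ has a fixed continuous, positive density on a compact interval in $(0,\infty)$, and $\sigma_0$ is a fixed interior point of this interval.

A positive sequence $\rho_n\to0$ is a *noise rate* if
$$\mathbb E_0\Pi_n\big(|\sigma-\sigma_0|>M_n\rho_n\mid Y_1,\dots,Y_n\big)\to0$$
for every $w_0\in C^\alpha[0,1]$ and every $M_n\to\infty$. No uniformity in $w_0$ is required, so our lower bounds apply to statements of the kind made in [9].

The posterior is *efficient* if, for every $w_0\in C^\alpha[0,1]$, the total variation distance between the posterior law of $\sqrt n(\sigma-\sigma_0)$ and $\mathcal N(\xi_n,\sigma_0^2/2)$ tends to zero in probability. Here $\xi_n=\sigma_0\sum(e_i^2-1)/(2\sqrt n)$. Efficiency implies that $n^{-1/2}$ is a noise rate.

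In the proofs we take $\sigma_0=1$. This normalization multiplies the prior covariance by a constant and affects none of the order estimates. The scalings that we use do not depend on $\sigma_0$.

### 3.1. The marginal posterior

**Lemma 3.1.** *Let $\sigma_0=1$.*

*(i) A positive sequence $\rho_n\to0$ is a noise rate if and only if $N^{-1/2}+R=O(\rho_n)$.*

*(ii) If $N/n\to1$ and $V+\bar B=O(\sqrt n)$, then for every $w_0\in C^\alpha[0,1]$ the posterior law of $\sqrt n(\sigma-1)$ is approximated in total variation, in probability, by*
$$\mathcal N\Big(\xi_n+\frac{B(w_0)-V}{2\sqrt n},\frac12\Big).$$

*Proof.* Put $\theta=\sigma^2$, $B=B(w_0)$ and $H=N+B$. Contraction rates for $\theta$ and $\sigma$ are the same. In an eigenbasis of $K$ the observations are $y_j=x_j+z_j$, where the $x_j$ are the coordinates of $w_0$ and the $z_j$ are independent standard normal. Up to a constant, the marginal log likelihood is
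$$\ell(\theta)=-\frac12\sum_j\Big(\log(\theta+\kappa_j)+\frac{y_j^2}{\theta+\kappa_j}\Big).$$
Thus
$$2\ell'(\theta)=-(\theta-1)N(\theta)+b(\theta)+\zeta(\theta), \tag{3.1}$$
where
$$N(\theta)=\sum_j\frac1{(\theta+\kappa_j)^2},\quad b(\theta)=\sum_j\frac{x_j^2-\kappa_j}{(\theta+\kappa_j)^2},\quad\zeta(\theta)=\sum_j\frac{z_j^2-1+2x_jz_j}{(\theta+\kappa_j)^2}.$$
On the support of the prior, $\theta+\kappa_j\asymp1+\kappa_j$. Hence $N(\theta)\asymp N$ and $|b|+|b'|\lesssim B+V$, while $b(1)=B-V$. Also $\mathbb E_0\zeta(\theta)^2+\mathbb E_0\zeta'(\theta)^2\lesssim H$, which gives $\mathbb E_0\sup|\zeta|\lesssim\sqrt H$. Direct differentiation of $\ell$ shows that $\Lambda=\sup|\ell''|$ satisfies $\mathbb E_0\Lambda\lesssim H$.

*Necessity in (i).* Let $r>0$ be small. If $|\ell'(1)|\ge3\Lambda r$, then $\ell$ is monotone on $[1-3r,1+3r]$. If $|\ell'(1)|<3\Lambda r$ and $\Lambda r^2\le1$, then its oscillation there is at most $36$. In either case one of the two intervals of length $2r$ adjacent to $[1-r,1+r]$ has at least a fixed fraction of the posterior mass of $[1-r,1+r]$. That mass is then bounded away from one.

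Apply this with $r=M_n\rho_n$, where $M_n\to\infty$ and $M_n\rho_n\to0$. With probability tending to one,
$$|\ell'(1)|<3\Lambda r,\qquad\Lambda r^2>1,\qquad\Lambda\le M_nH,\qquad|\zeta(1)|\le M_n\sqrt H.$$
So eventually $M_n^3H\rho_n^2>1$ and $|B-V|\le6M_n^2H\rho_n+M_n\sqrt H$. As $M_n$ may grow arbitrarily slowly,
$$H^{-1/2}=O(\rho_n),\qquad|B-V|=O(H\rho_n).$$
Taking $w_0=0$ gives $N^{-1/2}+V/N=O(\rho_n)$. For general $w_0$ we then get $B=O((N+B)\rho_n)$, and hence $B=O(N\rho_n)$. The uniform boundedness principle, applied to the maps $w\mapsto(N\rho_n)^{-1/2}(I+K)^{-1}w$ on $C^\alpha[0,1]$, gives $\bar B=O(N\rho_n)$.

*Sufficiency in (i).* The variable $Z=\sup|b+\zeta|$ has mean $O(N\rho_n)$. By (3.1) there are constants $C_1,C_2>0$ such that
$$-Z|t|-C_2Nt^2\le\ell(1+t)-\ell(1)\le Z|t|-2C_1Nt^2.$$
With probability tending to one, $Z\le C_1M_nN\rho_n$. On this event, bounding the normalizing integral below by its part over $|t|\le\rho_n$, we obtain
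$$\Pi_n(|\theta-1|>M_n\rho_n\mid Y)\lesssim\frac1{\sqrt N\rho_n}\exp\big(-(C_1M_n^2-C_1M_n-C_2)N\rho_n^2\big).$$
This tends to zero because $N\rho_n^2\gtrsim1$.

*Part (ii).* By (i) the posterior of $h=\sqrt n(\sigma-1)$ is tight in probability. Uniformly for bounded $h$ we have $N(\theta)=n+o(n)$, $b(\theta)=B-V+O(1)$ and $\zeta(\theta)=\zeta(1)+O_P(1)$. The centered variable $\zeta(1)-\sum(z_j^2-1)$ has variance at most $2(n-N)+4B=o(n)$, and $\sum z_j^2=\sum e_i^2$. Integrating (3.1) gives
$$\ell\big((1+h/\sqrt n)^2\big)-\ell(1)=-h^2+h\Big(2\xi_n+\frac{B-V}{\sqrt n}\Big)+o_P(1),$$
uniformly for bounded $h$. The coefficient of $h$ is bounded in probability and the prior density is continuous, so the assertion follows. □

Combining this with Lemma 2.1, we see that every noise rate satisfies, for large $n$,
$$\rho_n\gtrsim n^{-1/2},\qquad V\lesssim n\rho_n,\qquad Q\gtrsim\rho_n^{-1/(2\alpha)}. \tag{3.2}$$

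### 3.2. The series test

Recall that $1/p=2\alpha/(1+2\alpha)$.

**Theorem 3.2.** *Let the prior on $w$ be the law of $(W_{t/c_n}:0\le t\le1)$, for a centered stationary Gaussian process $W$ with spectral measure $\mu$ and constants $c_n>0$.*

*(i) Suppose $\mu$ has a finite second moment and is not carried by a set of finite Lebesgue measure. Then every noise rate satisfies $\sum_n\rho_n^p=\infty$. In particular, the posterior is not efficient if $\alpha<1/2$.*

*(ii) Let $\alpha<1/2$, and let $L:[1,\infty)\to[1,\infty)$ be nondecreasing and slowly varying. There exist $\mu$ satisfying (1.1) and constants $c_n$ for which $(nL(n))^{-1/p}$ is a noise rate if and only if*
$$\sum_n\frac1{nL(n)}=\infty.$$

*Proof.* Part (i) follows from Theorem 2.4 and Lemma 3.1, noting that $p>2$ for $\alpha<1/2$. It implies the necessity in (ii).

For sufficiency put $l_m=1/L(2^{2pm})$ for $m\ge0$. Then $l_m\le1$ and $l_{m+1}/l_m\to1$, and $\sum l_m=\infty$ by the integral test. Divide $[0,\infty)$ into consecutive intervals of lengths $l_0,l_1,\dots$. Let $f$ be the even function equal to $2^{-m}$ on the $m$th interval. Then $0<f(\lambda)\le2^{1-|\lambda|}$, and $f$ is constant near zero. So $f$ satisfies (1.1) and the conditions of Corollary 2.6.

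Put $\rho_n=(nL(n))^{-1/p}$ and $c_n=\rho_n^{1/(2\alpha)}$. Then $\Delta=\rho_nL(n)=n^{-1/p+o(1)}$. Choose an integer $k$ with $2^{-k}\asymp\Delta$. Eventually $2^{2pk}\ge n$, and therefore
$$S(\Delta)\lesssim\sum_ml_m2^{-|m-k|}\lesssim l_k\le\frac1{L(n)}.$$
Corollary 2.6 with $r=1$ gives $N/n\to1$ and $V+\bar B\lesssim n\rho_n$. Since $\rho_n\gtrsim n^{-1/2}$, Lemma 3.1 applies. □

### 3.3. The optimal process

Rescaling time does not change the variance of a stationary process. This fact alone limits the noise rate, and the limit is attained by the *sinc process*, whose spectral measure is uniform on $[-1,1]$.

**Theorem 3.3.** *(i) For any sequence of centered Gaussian priors with $n^{-1}\sum_i\operatorname{var}w(i/n)\le v_n$, every noise rate satisfies*
$$\rho_n\gtrsim n^{-1/2}\vee n^{-2\alpha}\vee(n^2v_n)^{-\alpha/(1+\alpha)}.$$

*(ii) If $1\le v_n\le n^{2\alpha}$, this bound is attained by $\sqrt{v_n}\,W_{t/c_n}$, where $W$ is the sinc process and $c_n=(n^2v_n)^{-1/(2+2\alpha)}$.*

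*(iii) If $v_n$ is bounded and $\alpha\le1/3$, no sequence of priors as in (i) gives an efficient posterior. If $\alpha>1/3$, the prior in (ii) with $v_n=1$ does.*

*Proof.* (i) By (3.2) and Lemma 2.1,
$$\rho_n^{-1/(2\alpha)}\lesssim Q\le n,\qquad\rho_n^{-1/\alpha}\lesssim Q^2\lesssim n^2v_n\rho_n.$$
The bound $n^{-1/2}$ is part of (3.2).

(ii) Here $\Delta\le1$, so $K=\mathcal T(G1_{[-\Delta,\Delta]})$ with $G\asymp v_n/\Delta=o(n^2)$. Lemma 2.5 with $\Omega=\Delta$ gives $Q\le T/\pi+O(\log^2n)$ and
$$\frac{V+\bar B}n\lesssim\frac{\log^2n}n+\frac{T^2}{n^2v_n}+T^{-2\alpha}\lesssim\frac{\log^2n}n+(n^2v_n)^{-\alpha/(1+\alpha)}.$$
By (2.1), $N\ge n/2$ eventually. Now apply Lemma 3.1(i).

(iii) For $v_n=1$ and $\alpha>1/3$, the preceding bounds give $V+\bar B=o(\sqrt n)$ and $N/n\to1$. Efficiency follows from Lemma 3.1(ii). For $\alpha<1/3$ it is excluded by (i).

Suppose the posterior were efficient with $\alpha=1/3$ and $v_n$ bounded. Then $V+\bar B=O(\sqrt n)$ by Lemma 3.1(i), and $Q\gtrsim n^{3/4}$ by (3.2). The inequality $Q^2\lesssim nV$ now gives both $V\gtrsim\sqrt n$ and $Q=o(n)$. Hence Lemma 3.1(ii) applies. At $w_0=0$ it displaces the centre by $-V/(2\sqrt n)$, which is bounded away from zero. This contradicts efficiency. □

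With $v_n=n^{2\alpha}$ part (ii) recovers the rate of the difference estimator. The threshold $1/3$ is thus the cost of rescaling a stationary process in time only.

### 3.4. Examples

We call $\rho_n^*$ the *best noise rate* of a family if it is a noise rate for some choice of the scaling constants, and every noise rate for every choice is $\gtrsim\rho_n^*$.

**Theorem 3.4.** *(i) The best noise rate of the rescaled squared exponential process is*
$$n^{-1/2}\vee(n\log n)^{-2\alpha/(1+2\alpha)}.$$
*For $\alpha=1/2$ the scaling can be chosen to make the posterior efficient.*

*(ii) Let $\gamma>1$ and $\beta=1+1/\gamma$. The best noise rate of the rescaled process with spectral density $(1-\lambda^2)_+^\gamma$ is*
$$n^{-1/2}\vee n^{-2\alpha\beta/(2\alpha+\beta)}.$$

*Proof.* For the lower bounds it suffices to consider those $n$ with $\rho_n\le n^{-\alpha/2}$. For these, Lemma 2.2 puts $\Delta$ in the range of Corollary 2.6.

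(i) Here $f(\lambda)\propto e^{-\lambda^2/4}$. With $u=\log(1/\Delta)\asymp\log n$ we have $S(\Delta)\asymp u^{-1/2}$ and $Q\lesssim T\sqrt u+\log^2n$. By (3.2),
$$n\rho_n\gtrsim V+\log^2n\gtrsim\frac Q{\log n}\gtrsim\frac{\rho_n^{-1/(2\alpha)}}{\log n},$$
which is the lower bound.

Conversely, put $s_n=(n\log n)^{-1/p}$ and choose $c_n$ so that $\Delta=s_n\sqrt{\log n}$. Then $V\lesssim ns_n$. For $r=\sqrt u$ we have $(Tr)^{-2\alpha}\asymp s_n$ and $f(r)/\Delta\asymp\Delta^{-3/4}$, so $\bar B\lesssim ns_n$. Lemma 3.1 gives the rate. It also gives efficiency at $\alpha=1/2$, where $s_n=o(n^{-1/2})$.

(ii) Here $S(\Delta)\asymp\Delta^{1/\gamma}$ and $Q\lesssim n\Delta+\log^2n$. So (3.2) gives $\Delta^\beta\lesssim\rho_n$ and $\rho_n^{-1/(2\alpha)}\lesssim n\Delta$. Eliminating $\Delta$ yields the lower bound. It is attained by taking $\Delta=n^{-2\alpha/(2\alpha+\beta)}$ and $r=1$ in Corollary 2.6. □

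In (ii) the rate $n^{-1/2}$ is attainable exactly for $\alpha\ge\beta/(4\beta-2)$. Every threshold between $1/3$ and $1/2$ therefore occurs.

**Theorem 3.5.** *For every integer $k\ge0$, the best noise rate of the family (2.11) is $n^{-2\alpha/(1+2\alpha)}$.*

*Proof.* Let $\rho_n$ be a noise rate, so that $N\to\infty$ and $V=o(N)$. Let $J$ be as in Lemma 2.7. If $J\ge n/4$, then all but $k+1$ eigenvalues are bounded away from zero, and $N\lesssim1+V$. Thus $J<n/4$ eventually. Lemma 2.7 gives $Q\lesssim J+1$, so $J\to\infty$ by (3.2). The indices $J\le j\le2J$ then give
$$n\rho_n\gtrsim V\gtrsim J\gtrsim Q\gtrsim\rho_n^{-1/(2\alpha)},$$
which is the lower bound.

Conversely, choose $c$ so that $J=n^{1/(1+2\alpha)}$, and let $a=n^{-2k}$. Then $Q+V\lesssim J$ and $N/n\to1$. Let $\mathbb H$ be the reproducing kernel Hilbert space of (2.11). By Theorem 2.6 of [9], for $w\in C^\alpha[0,1]$ and small $\varepsilon$ there is $h\in\mathbb H$ with $\|h-w\|_\infty\le\varepsilon$ and
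$$\|h\|_{\mathbb H}^2\lesssim c^{2k+1}\varepsilon^{-(2k+2-2\alpha)/\alpha}+a\varepsilon^{-(2k-2\alpha)_+/\alpha}.$$
Taking $\varepsilon=J^{-\alpha}$, we get
$$B(w)\le w^T(I+K)^{-1}w\le|w-h|^2+\|h\|_{\mathbb H}^2=O(J).$$
By uniform boundedness $\bar B=O(J)$, and Lemma 3.1 gives the rate $J/n$. □

### 3.5. The cost for the regression function

**Proposition 3.6.** *For any sequence of centered Gaussian priors, let $\rho_n$ be a noise rate. Suppose that at some $w_0$ the posterior of $w$ contracts at rate $\varepsilon_n$ in the norm $n^{-1/2}|\cdot|$. Then $n\varepsilon_n^2\gtrsim\rho_n^{-1/(2\alpha)}$.*

*Proof.* Given the data and $\theta=\sigma^2$, the first $Q$ coordinates of $w$ in the eigenbasis of $K$ are independent normal variables with variances $\theta\kappa_j/(\theta+\kappa_j)\gtrsim1$. By Anderson's inequality, balls of squared Euclidean radius $o(Q)$ have posterior mass tending to zero, uniformly in their centres. Hence $n\varepsilon_n^2\gtrsim Q$, and (3.2) completes the proof. □

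In particular, a centered Gaussian prior that attains the minimax rate $n^{-\alpha/(1+2\alpha)}$ for $w$ has no noise rate faster than the square of that rate.
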